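\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Th}{\mathrm{Th}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Deterministic Byzantine-Tolerant Aggregation\\ in High Dimension and Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter server receives $n$ stochastic gradients in $\R^d$. A fixed fraction of them, smaller than one half, comes from Byzantine workers who know everything the server will do. The others carry independent sub-Gaussian noise of level $\sigma$ in each direction. The known deterministic aggregation rules that run in near-linear time guarantee a squared error of order $\sigma^2 d$, which is $n$ times that of fault-free averaging. Spectral rules recover the factor $n$, but they use secret random bits or a full matrix product.

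We give a deterministic rule, \emph{Thales}, with running time $O(nd\log^3 n)$ and mean squared error $O(\sigma^2(d/n+\sqrt d\log n))$. When $d\ge n^2\log^2 n$, this is the accuracy of fault-free averaging up to a constant. With $q$ vector operations, for $n\log^3 n\lesssim q\le n^2$ and $d\ge n$, its mean squared error is at most $\sigma^2(d/n+\sqrt{dn/q})$ up to logarithmic factors.

We also prove that this trade-off is optimal, up to logarithmic factors, among deterministic rules that handle vectors only through linear combinations and inner products, as Krum does. The lower bound holds for Gaussian noise, for $d$ at least a constant times $n$, and against an adversary that chooses whom to corrupt after seeing the vectors. In this setting the best possible order of accuracy costs $\widetilde\Theta(n+n^3/d)$ vector operations.
\end{abstract}

\section{Introduction}

In distributed stochastic gradient descent (SGD), a server combines the gradient estimates of $n$ workers in every round. Averaging does this in time $O(nd)$, where $d$ is the number of parameters. If the noise has variance $\sigma^2$ in each direction, the mean squared error of the average is $\sigma^2d/n$. The division by $n$ is the reason for employing many workers.

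Blanchard, El Mhamdi, Guerraoui and Stainer~\cite{krum} asked what should replace the average when $f$ workers are Byzantine. In their model the server applies a \emph{deterministic} choice function, known to the adversary. This also suits a server that is itself replicated, since the replicas must agree and a faulty one keeps no secrets. Their function, Krum, computes all pairwise distances, in time of order $n^2d$. Its bias is at most $\eta(n,f)\sqrt d\,\sigma$ with $\eta(n,f)=O(n)$, and they asked whether this factor can be reduced.

Let $f/n$ be a constant. Later work offers three options. The median, the trimmed mean, the geometric median and clipping~\cite{yin,chen,khj} are deterministic and fast, but their squared error is of order $\sigma^2d$, no better than that of one correct worker. Spectral filters~\cite{dkk,lrv} reach the order $\sigma^2(1+d/n)$, or come within a logarithm of it, but their deterministic implementations form a covariance matrix or a Gram matrix. Finally, spectral methods run in near-linear time~\cite{cdg,dhl} if the server has random bits that the adversary cannot predict.

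We ask how accurate a deterministic choice function can be within a given amount of computation.

\paragraph{Contributions.}
We count \emph{vector operations}: linear combinations and inner products of two vectors, each of which takes time $O(d)$. An \emph{inner-product function} is a deterministic choice function that handles vectors in no other way. Krum is one, with $O(n^2)$ operations. We construct a family $\Th_k$ of such functions, which we call \emph{Thales}\footnote{A diameter of a circle is seen under an acute angle exactly from the points outside the circle. The function looks for pairs of vectors that are seen under too wide an angle.}, and we prove a matching lower bound.

\begin{theorem}\label{thm:main}
Fix $0<\delta<1/2$. The adversary sees $n$ independent gradient estimates with mean $g$ and replaces at most $f=\lfloor\delta n\rfloor$ of them. All constants below depend only on $\delta$.
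\begin{enumerate}
\item[(a)] The function $\Th_1$ runs in time $O(nd\log^3n)$. If the noise is $\sigma^2I$-sub-Gaussian, then
\[
\E\norm{\Th_1-g}^2=O\big(\sigma^2(d/n+\sqrt d\,\log n)\big).
\]
\item[(b)] Let the noise be $N(0,\sigma^2I)$, and let $n\ge C$, $d\ge Cn$ and $Cn\log^3n\le q\le n^2$. The smallest worst-case mean squared error $\mathcal E(q)$ of an inner-product function with $q$ vector operations satisfies
\[
c\,\sigma^2\Big(\frac dn+\sqrt{\frac{dn}q}\Big)\ \le\ \mathcal E(q)\ \le\ C\sigma^2\Big(\frac dn+\sqrt{\frac{dn}{q}}\,\log^2n\Big).
\]
\item[(c)] For the same noise, $n\ge C$ and $d\ge Cn$, mean squared error $O(\sigma^2d/n)$ is attained with $O((n+n^3/d)\log^4n)$ vector operations. Every inner-product function that attains it uses $\Omega(n+n^3/d)$ of them.
\end{enumerate}
\end{theorem}

In the notation of~\cite{krum}, part (a) gives $\eta=O(n^{-1/2}+d^{-1/4}\sqrt{\log n})$ for sub-Gaussian noise, at a cost lower than Krum's by almost a factor $n$. To our knowledge, no earlier deterministic rule with time $nd\cdot\mathrm{polylog}(nd)$ improves on the squared error $\sigma^2d$ by more than a polylogarithmic factor. By part (b), the fourth root of the dimension cannot be avoided by inner-product functions of near-linear cost. By part (c), the quadratic cost of Krum is necessary for optimal accuracy in this class when $d$ is a large constant times $n$. The number of operations needed then \emph{falls} as the dimension grows, and it is near-linear from $d=n^2$ on.

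The function rests on the following observation. Seen from a point at distance $r$ from $g$, two correct vectors have inner product about $r^2\pm\sigma^2\sqrt d$. If $r\gg\sigma d^{1/4}$, a pair with a much smaller inner product thus contains a Byzantine vector. If the mean of the vectors is close to the point, such a pair exists, and binary search over partial sums finds it. If the mean is far from the point, it supplies a direction. Either this direction leads towards $g$, or outliers stick out along it, and we show how to find them at a polylogarithmic cost each.

\paragraph{Paper Organization.}
Section~\ref{sec:model} states the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:thales} defines Thales and bounds its cost and its error on arbitrary inputs. Section~\ref{sec:conv} turns to random inputs, proves Theorem~\ref{thm:main} and applies it to SGD. Section~\ref{sec:ext} treats small $f$ and heavy tails. Section~\ref{sec:concl} discusses earlier work and the limits of the results.

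\section{Model}\label{sec:model}

In a round of SGD, the workers compute independent random vectors $X_1,\dots,X_n\in\R^d$, with $n\ge2$, whose common mean $g$ is the gradient of the cost function $Q$ at the current point. The adversary knows $g$, the $X_i$ and the choice function $F$. It replaces at most $f$ of the $X_i$ by vectors of its choice. The server receives the resulting vectors $V_1,\dots,V_n$ and moves in the direction $-F(V_1,\dots,V_n)$.

The set of replaced vectors may depend on the $X_i$. This is the strong contamination model of robust statistics. In~\cite{krum} that set is fixed beforehand. Our upper bounds cover both cases, while our lower bound uses the stronger adversary.

For a matrix, $\norm{\cdot}$ is the operator norm, and $\norm{\cdot}_F$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product. The noise is \emph{$\Sigma$-sub-Gaussian} if
$\E e^{\ip u{X_i-g}}\le e^{u^\top\Sigma u/2}$ for all $u$ and $i$. Running times count operations on real numbers.

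\begin{definition}[Inner-product function]
An inner-product function is a deterministic procedure whose vector registers initially hold $V_1,\dots,V_n$. A vector operation either stores a linear combination of two registers in a register, or returns the inner product of two registers. Each decision and each coefficient is an arbitrary Borel function of the inner products returned so far. The output is one of the registers.
\end{definition}

Krum, $m$-Krum, averaging over a subset of minimum diameter, Weiszfeld's iteration for the geometric median, and spectral filters run on the Gram matrix are of this form. Coordinate-wise rules and fast matrix multiplication are not.

\section{A Lower Bound}\label{sec:lower}

The resilience condition of~\cite{krum} asks that the output have, on average, a positive inner product with the gradient. Proposition~\ref{prop:lower} shows that, below a threshold set by its cost, an inner-product function can be deprived of a positive inner product in almost every round.

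\begin{proposition}\label{prop:lower}
For every $0<\delta<1/2$ there are $c,C>0$ with the following property. Let $n\ge C$, $d\ge Cn$ and $n\le q\le n^2$. Let $F$ be an inner-product function that computes at most $q$ inner products. If the $X_i$ have law $N(g,\sigma^2I)$ and
\[
\norm g\le c\,\sigma\,(dn/q)^{1/4},
\]
then an adversary that replaces at most $\delta n$ vectors achieves $\ip Fg\le0$ with probability at least $1-2e^{-\delta^2n/8}$.
\end{proposition}

We first show that a simple random attack succeeds with probability $e^{-\delta^2n/8}$. Since the server is deterministic, concentration of measure lets the adversary force this rare event.

Let $\Gamma=(\ip{V_i}{V_j})_{i,j}$ be the Gram matrix. Every register is a linear combination of the $V_i$ with coefficients determined by the earlier inner products. Hence $F$ asks for $\ip{A_1}\Gamma,\dots,\ip{A_q}\Gamma$, where each symmetric matrix $A_t$ depends on the earlier answers. It then outputs $\sum_i\alpha_iV_i$, where $\alpha=\alpha(\Gamma)$ depends only on the answers. This description makes sense for every symmetric matrix $\Gamma$.

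Put $D=n(n+1)/2$. By the Gram--Schmidt process, adding queries if necessary, we may assume that there are exactly $q'=\min(q,D)$ queries and that they are orthonormal. Let $P_\Gamma$ be the orthogonal projection onto the span of the queries made on input $\Gamma$.

\begin{lemma}\label{lem:shear}
Fix a symmetric matrix $\Delta$. The map $T(\Gamma)=\Gamma+\Delta-P_\Gamma\Delta$ is a bijection of the space of symmetric matrices that preserves Lebesgue measure, and $\alpha(T(\Gamma))=\alpha(\Gamma)$.
\end{lemma}

\begin{proof}
The matrix $T(\Gamma)-\Gamma$ is orthogonal to the queries made on $\Gamma$. By induction, both inputs produce the same queries and the same answers.

Complete the queries to an orthonormal basis $A_1,\dots,A_D$, choosing the new elements as Borel functions of the first $q'$ answers. Put $a_t=\ip{A_t}\Gamma$. The map $\Gamma\mapsto(a_1,\dots,a_D)$ is a measure-preserving bijection. Indeed $A_1$ is fixed, and on each hyperplane $\{a_1=\mathrm{const}\}$ the other coordinates form a system of the same kind, so induction on $D$ and Fubini's theorem apply. In these coordinates, $T$ fixes $a_1,\dots,a_{q'}$ and translates the other coordinates by a function of $a_1,\dots,a_{q'}$. Such a map is a measure-preserving bijection.
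\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
After rescaling the inputs and $F$, and rotating, we may assume that $\sigma=1$ and $g=(0,\dots,0,b)$ with $b>0$. Put $d'=d-1$ and $p=\delta/4$. We take $C$ large enough that $d'\ge100n$.

\emph{(The random attack).}
Let $w_1,\dots,w_n$ be independent, equal to $1$ with probability $1-p$ and to $-(1-p)/p$ with probability $p$. Put $Y_i=X_i+(w_i-1)g$. The $Y_i$ are independent. Their last coordinates $v_i=bw_i+N(0,1)$ have mean zero. Write $s^2=\E v_i^2$ and $\kappa=\E v_i^4$. We have $\E w_i^2=(1-p)/p$ and $\E w_i^4\le(\E w_i^2)^3$, and so
\begin{equation}\label{eq:kappa}
\kappa\le24+8b^4/p^3,\qquad \kappa/s^4\le 24+8/p\le11/p .
\end{equation}
The Gram matrix of the $Y_i$ is $W+vv^\top$, where $W$ is the Gram matrix of the first $d'$ coordinates. The matrix $W$ is independent of $v$. On positive definite matrices it has the Wishart density
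\[
\phi(W)\propto\det(W)^{m/2}e^{-\tr W/2},\qquad m=d'-n-1 .
\]
Let $\Omega$ be the set of inputs on which $\ip Fg\le0$. Then $Y\in\Omega$ if and only if $\ip{\alpha(W+vv^\top)}v\le0$.

\emph{(A reference run).}
Draw $W_0$ with density $\phi$, independently of $v$, and put
\[
\Gamma_0=W_0+s^2I,\qquad\Delta=vv^\top-s^2I,\qquad Z=P_{\Gamma_0}\Delta,\qquad S=mW_0^{-1}-I .
\]
Then $(W_0-Z)+vv^\top=T(\Gamma_0)$. By Lemma~\ref{lem:shear}, for fixed $v$ the map $W_0\mapsto W_0-Z$ is a measure-preserving bijection of the symmetric matrices, and $\alpha(W_0-Z+vv^\top)=\alpha(\Gamma_0)$. Changing variables gives
\begin{equation}\label{eq:change}
\Pr(Y\in\Omega)\ \ge\ \E\Big[\mathbf 1\{\ip{\alpha(\Gamma_0)}v\le0\}\ \frac{\phi(W_0-Z)}{\phi(W_0)}\Big].
\end{equation}
The gain is that $\alpha(\Gamma_0)$ and $P_{\Gamma_0}$ are independent of $v$.

Given $W_0$, the variable $\chi=\ip{\alpha(\Gamma_0)}v$ has mean zero, and $\E\chi^4\le(11/p)(\E\chi^2)^2$ by~\eqref{eq:kappa}. Unless $\chi=0$ almost surely, the Cauchy--Schwarz and H\"older inequalities give
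\[
\Pr(\chi<0)\ge\frac{(\E|\chi|)^2}{4\,\E\chi^2}\ge\frac{(\E\chi^2)^2}{4\,\E\chi^4}.
\]
In all cases $\Pr(\chi\le0)\ge p_0:=p/44$.

For a fixed symmetric $A$ we have $\E\ip A\Delta^2=\operatorname{Var}(v^\top Av)\le2\kappa\norm A_F^2$. Also $\ip SZ=\ip{P_{\Gamma_0}S}\Delta$. By Markov's inequality, outside an event of probability $p_0/4$,
\begin{equation}\label{eq:markov}
\norm Z_F^2\le(16\kappa/p_0)\,q,\qquad\ip SZ^2\le(16\kappa/p_0)\norm S_F^2 .
\end{equation}
Outside an event of probability $2e^{-n/2}\le p_0/4$, all singular values of a standard Gaussian $n\times d'$ matrix lie within $2\sqrt n$ of $\sqrt{d'}$~\cite{ds}. In that case every eigenvalue of $W_0$ is at least $0.64d'$ and within $4.6\sqrt{nd'}$ of $m$. Hence $\norm S_F\le8n/\sqrt{d'}$.

So with probability at least $p_0/2$ all these bounds hold and $\chi\le0$. We now estimate the ratio in~\eqref{eq:change} on this event.

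\emph{(The ratio of densities).}
Put $\zeta=\delta^2/100$. We have $nd'/q\ge C-1$ and $b^4\le c^4dn/q$. By~\eqref{eq:kappa}, we can choose $C$ and $c$ so that $16\kappa/p_0\le\zeta^2nd'/q$. Since $q\ge n$, the bounds~\eqref{eq:markov} become
\[
\norm Z_F\le\zeta\sqrt{nd'},\qquad|\ip SZ|\le8\zeta n .
\]
The matrix $M=W_0^{-1/2}ZW_0^{-1/2}$ has $\norm M_F\le2\zeta\sqrt{n/d'}\le1/2$, so $W_0-Z$ is positive definite. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
\[
\ln\frac{\phi(W_0-Z)}{\phi(W_0)}=\frac m2\ln\det(I-M)+\frac{\tr Z}2\ \ge\ -\frac{\ip SZ}2-\frac m2\norm M_F^2\ \ge\ -6\zeta n .
\]
Therefore $\Pr(Y\in\Omega)\ge(p_0/2)e^{-6\zeta n}>e^{-\delta^2n/8}$ for $n\ge C$. Replace $\Omega$ by a compact subset whose probability still exceeds $e^{-\delta^2n/8}$. This makes the choices below measurable.

\emph{(Forcing the event).}
For independent $Y_1,\dots,Y_n$ and the Hamming distance $d_H$, the bounded differences inequality~\cite{mcd} gives, for $t>0$,
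\[
\Pr\Big(d_H(Y,\Omega)\ge t+\sqrt{\tfrac n2\ln\tfrac1{\Pr(Y\in\Omega)}}\Big)\le e^{-2t^2/n}.
\]
With $t=\delta n/4$, we obtain $d_H(Y,\Omega)\le\delta n/2$ except with probability $e^{-\delta^2n/8}$. By Hoeffding's inequality, $d_H(X,Y)\le\delta n/2$ except with probability $e^{-\delta^2n/8}$. When both hold, the adversary moves $X$ into $\Omega$ by replacing at most $\delta n$ vectors. Otherwise it does nothing.
\end{proof}

\section{The Thales Function}\label{sec:thales}

The function $\Th_k$ has two parameters: a margin $0<\gamma\le1$ and a block size $k\le n$, which is a power of two. The margin expresses that at least $(1+\gamma)n/2$ inputs are correct. In this section there is no randomness, and hidden constants depend only on $\gamma$. We put
\[
\theta=\gamma/32,\qquad\varepsilon=\theta^3/4 .
\]

\paragraph{The starting point.}
Each interval of indices gets a candidate vector. The candidate of $\{i\}$ is $V_i$. For a longer interval, take the candidates of its two halves. Around each of them, find the smallest closed ball that contains more than half of the vectors of the whole interval, and keep the candidate with the smaller ball. Let $z_0$ and $\rho$ be the candidate and the radius obtained for $[n]$. If $\rho=0$ or $\gamma n<4$, the output is $z_0$.

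\paragraph{The outer loop.}
Put $r_t=2\rho(1-\varepsilon)^{t/2}$ and $T=\lceil2\ln(n)/\varepsilon\rceil$. For $t=0,\dots,T-1$, call $\textsc{Search}(z_t,r_t)$. If the call returns a unit vector $v$, set $z_{t+1}=z_t+r_tv/128$. If it returns nothing, set $z_{t+1}=z_t$. The output is $z_T$.

\paragraph{The procedure $\textsc{Search}(z,r)$.}
Put $y_i=V_i-z$, and let $m(S)$ be the mean of the $y_i$ over $i\in S$. Define
\[
R_{ij}=r^2-\ip{y_i}{y_j}\quad(i\ne j),\qquad R_{ii}=0,\qquad\Lambda=\theta^2kr^2 .
\]
We write $R_S$ for the principal submatrix on $S$. An entry is computed only when it is first needed.

Place the indices on the leaves of a complete binary tree with fewer than $2n$ leaves. The index sets of the subtrees with $k$ leaves are called \emph{blocks}. The procedure keeps:
\begin{itemize}
\item a set $A$ of active indices, initially $[n]$;
\item for each block $J$, a list $I_J$ of indices, initially empty;
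\item the set $U$ of active indices that are on no list;
\item for each index, a counter, initially $0$.
\end{itemize}
Each node of the tree stores, for $A$ and for $U$, the number of members below it and the sum of their vectors $y_i$. To \emph{remove} an index is to delete it from $A$ and $U$. It stays on its list if it is on one.

While $|A|\ge\gamma n/2$, the procedure makes one of the two steps below. If $|A|$ falls below $\gamma n/2$, it returns nothing. Between steps, each list will have fewer than $2\theta k$ members. So fewer than $\gamma n/8$ indices are on lists, and $|U|\ge\gamma n/4$ at the start of every step.

\paragraph{Peeling step.}
This step is made if some $S\in\{A,U\}$ has $\norm{m(S)}>r/8$. Put $N=|S|$ and $v=m(S)/\norm{m(S)}$. For a node $u$, let $a(u)$ be the sum of $\ip{y_i}v$ over the members of $S$ below $u$.

Give the root the budget $Nr/8$, which is at most $a(\mathrm{root})$. A node with a positive budget divides it between its children in proportion to the positive parts of their values $a$. By induction, every positive budget at a node $u$ is at most $a(u)$. The budgets at each depth add up to $Nr/8$.

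For $0\le\ell<h:=1+\lfloor\log_2(2N)\rfloor$, let $P_\ell\subseteq S$ be the set of leaves with budget at least $2^\ell r/16$. The leaves outside $P_0$ hold at most half of the total budget. Hence $\sum_\ell2^\ell|P_\ell|\ge N/2$. Since $\sum_\ell(2^{-\ell/2}+1/h)<5$, some $\ell$ satisfies
\begin{equation}\label{eq:level}
|P_\ell|\ \ge\ \frac{N}{10\cdot2^\ell}\Big(2^{-\ell/2}+\frac1h\Big).
\end{equation}
The step is as follows.
\begin{enumerate}
\item Compute $P_{h-1},P_{h-2},\dots$ until~\eqref{eq:level} holds. To compute $P_\ell$, expand only the nodes with budget at least $2^\ell r/16$.
\item If $\ell\le4$, compute $\ip{y_i}v$ for all $i\in[n]$. If more than $n/2$ of these numbers are at least $r/64$, stop and return $v$.
\item Remove all indices of $P_\ell$.
\end{enumerate}

\paragraph{Probing step.}
This step is made if $\norm{m(A)}\le r/8$ and $\norm{m(U)}\le r/8$.
\begin{enumerate}
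\item The average of $\ip{y_i}{m(A)}$ over $i\in U$ is at most $r^2/64$. Descend the tree, always to a child that meets $U$ and has the smaller average, to find $i\in U$ with $\ip{y_i}{m(A)}\le r^2/64$.
\item Since $|A|\ge\gamma n/2\ge2$,
\[
\sum_{j\in A}R_{ij}=(|A|-1)r^2-|A|\ip{y_i}{m(A)}+\norm{y_i}^2\ \ge\ |A|r^2/4\ \ge\ \gamma nr^2/8 .
\]
Descend the tree, always to the child with the larger part of this sum, to find a block $J$ with
\begin{equation}\label{eq:row}
\sum_{j\in J\cap A}R_{ij}\ \ge\ \theta kr^2 .
\end{equation}
Append $i$ to $I_J$.
\item While $\norm{R_S}>\Lambda$ for $S=(J\cup I_J)\cap A$, do the following. Take a unit eigenvector $x$ of $R_S$ whose eigenvalue has modulus $\norm{R_S}$. Raise the counter of each $j\in S$ at speed $x_j^2$ until some counter reaches $1$. Remove the indices whose counters have reached $1$.
\item If $I_J$ has $\lceil2\theta k\rceil$ members, empty it. Its active members go back to $U$.
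\end{enumerate}
For $k=1$ the probing step simply finds a pair with $\ip{y_i}{y_j}\le(1-\theta)r^2$ and removes both indices. Between steps we then always have $U=A$.

\medskip
For larger $k$, a probing step need not remove anything. To bound the number of such steps we use the classical estimate for triangular truncation (see~\cite{kp}).

\begin{lemma}\label{lem:stair}
Let $M$ be a matrix with rows $1,\dots,t$, and let $C_1\supseteq\dots\supseteq C_t$ be sets of columns. Suppose that for every $a$ the submatrix on $\{1,\dots,a\}\times C_a$ has norm at most $\Lambda$. Then the matrix with entries $M_{aj}\mathbf 1\{j\in C_a\}$ has norm at most $(1+\log_2t)\Lambda$.
\end{lemma}

\begin{proof}
Subtract the submatrix on $\{1,\dots,a\}\times C_a$ for $a=\lceil t/2\rceil$. What remains has one part in the rows before $a$ and the columns outside $C_a$, and one part in the rows after $a$ and the columns of $C_a$. The parts share no row and no column, so the norm of their sum is the larger of their norms. Each has the form in the statement, with at most $t/2$ rows. Conclude by induction.
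\end{proof}

\begin{lemma}\label{lem:cost}
On every input, $\Th_k$ makes $O(nk\log^3n)$ vector operations. Apart from $O(n\log^3n)$ eigenvector computations for matrices of order at most $2k$, its running time is $O(nkd\log^3n)$. In particular, $\Th_1$ runs in time $O(nd\log^3n)$.
\end{lemma}

\begin{proof}
The starting point takes $O(n\log n)$ vector operations. There are $O(\log n)$ calls to \textsc{Search}. We show that each makes $O(nk\log^2n)$ vector operations. Setting up the tree costs $O(n)$, and moving an index into or out of $A$ or $U$ costs $O(\log n)$.

\emph{(Peeling).}
At each depth, at most $2N/2^\ell$ nodes have budget $2^\ell r/16$ or more. So a step that selects level $\ell$ spends $O(N2^{-\ell}\log n)$ operations on this level and on all higher ones. By~\eqref{eq:level}, this is $O(|P_\ell|\log^2n)$. If $\ell\le4$, the step spends $n$ more operations, but then $|P_\ell|=\Omega(n)$. The selected sets $P_\ell$ are disjoint, so peeling costs $O(n\log^2n)$ in all.

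\emph{(Probing).}
The entries of $R$ inside the blocks cost $O(nk)$ in all. Beyond these and the removals, a probing step costs $O(k+\log n)$. Put $\nu=1+\log_2k$ and $t=\lceil2\theta k\rceil\le k$. A \emph{cycle} of a block $J$ runs from an insertion into the empty list $I_J$ to the next time that the list is emptied. It comprises $t$ insertions. Let $s$ be the number of indices of $J\cup I_J$ removed during the cycle, by steps of any kind. We claim that $s\ge t/(4\nu^2)$.

Suppose not. Call an inserted index \emph{clean} if its own probing step removed nothing and it is still active at the end of the cycle. Each condition fails for at most $s$ indices. So there are $t'\ge t-2s>t/2\ge\theta k$ clean indices $i_1,\dots,i_{t'}$, in order of insertion. Let $C_a$ be the set $J\cap A$ when $i_a$ was inserted. These sets decrease, and $|C_1\setminus C_{t'}|\le s$. Since the step of $i_a$ removed nothing, the submatrix of $R$ on $\{i_1,\dots,i_a\}\times C_a$ has norm at most $\Lambda$.

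Add up~\eqref{eq:row} over the clean indices. Bound the columns in $C_{t'}$ directly, and the other columns by Lemma~\ref{lem:stair}. This gives
\[
t'\theta kr^2\ \le\ \Lambda\sqrt{t'k}+\nu\Lambda\sqrt{t's}\ \le\ 2\Lambda\sqrt{t'k}.
\]
Hence $t'\le4\theta^2k<\theta k$, a contradiction. The claim follows.

A removed index is counted in at most two cycles: that of its own block, and that of the list on which it stands. So the completed cycles contain at most $8\nu^2n$ insertions, and the unfinished ones contain fewer than $n$. Probing therefore costs $O(n\nu^2(k+\log n))=O(nk\log^2n)$.

Outside the eigenvector computations, the work on scalars is $O(nk\log^3n)$ in all. For $k=1$ the eigenvectors are $(1,\pm1)/\sqrt2$.
\end{proof}

The error of $\Th_k$ depends on two quantities. Let $H\subseteq[n]$ and $g\in\R^d$, and put $\xi_i=V_i-g$. Define
\[
\lambda=\frac1n\Big\lVert\sum_{i\in H}\xi_i\xi_i^\top\Big\rVert,\qquad
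\tau_k=\frac1k\ \max_{S\subseteq H,\ |S|\le2k}\Big\lVert\big(\ip{\xi_i}{\xi_j}\mathbf 1\{i\ne j\}\big)_{i,j\in S}\Big\rVert .
\]
The first is the quantity that governs spectral filters. The second measures how far the correct noise vectors are from being orthogonal. For example, $\tau_1$ is the largest value of $|\ip{\xi_i}{\xi_j}|$ over distinct $i,j\in H$.

\begin{proposition}\label{prop:det}
For every input, every $g\in\R^d$ and every set $H$ with $|H|\ge(1+\gamma)n/2$,
\[
\norm{\Th_k(V_1,\dots,V_n)-g}^2=O(\lambda+\tau_k).
\]
\end{proposition}

The main point is that when $r$ is close to $\norm{g-z}$, \textsc{Search} cannot remove enough correct indices to give up. Since it terminates, it must return a direction.

\begin{proof}
Put $\omega=\sqrt{2\lambda/\gamma}$. A set of at least $n/2$ indices contains at least $\gamma n/2$ members of $H$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:half}
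\text{the mean of the $V_i$ over these members lies within distance $\omega$ of $g$.}
\end{equation}
Put $r_*=\varepsilon^{-3/2}\sqrt{\lambda+\tau_k}$. Then $\omega\le r_*/128$.

\emph{(The starting point).}
Every $V_i$ with $i\in H$ lies within $D=\sqrt{n\lambda}$ of $g$. We claim that if $H$ has a strict majority in an interval of length at most $2^j$, then its candidate lies within $(2j+1)D$ of $g$. This is clear for a single index. In a longer interval, $H$ has a strict majority in one of the halves. The candidate of that half lies within $(2j-1)D$ of $g$, so its ball has radius at most $2jD$. The chosen ball is no larger and contains a vector of $H$, which proves the claim.

This settles the case $\gamma n<4$. It also shows that $\rho\le2\lceil\log_2n\rceil\sqrt{n\lambda}$, whence $r_T\le2\rho/n=O(\sqrt\lambda)$. By~\eqref{eq:half}, $\norm{z_0-g}\le\rho+\omega$, which settles the case $\rho=0$.

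\emph{(\textsc{Search} returns a direction).}
Consider a call with $e=g-z$ such that
\begin{equation}\label{eq:hyp}
r\ge r_*,\qquad(1-\varepsilon)r^2\le\norm e^2\le r^2 .
\end{equation}
Then $\lambda$ and $\tau_k$ are at most $\varepsilon^3r^2$, and $y_i=e+\xi_i$. Call $i$ \emph{good} if $i\in H$ and $|\ip{\xi_i}e|\le\varepsilon r^2$, and \emph{bad} otherwise. At most $n\lambda/(\varepsilon^2r^2)\le\varepsilon n$ members of $H$ are bad. So the number $\beta$ of bad indices satisfies
\[
\beta\le(1-\gamma)n/2+\varepsilon n\le n/2 .
\]

Suppose that a peeling step removes $P_\ell$. We check that $\ip ev\le2^\ell r/32$. For $\ell\ge5$ this follows from $\norm e\le r$. For $\ell\le4$, the step did not return $v$, so at least $n/2$ indices have $\ip{y_i}v<r/64$. Then~\eqref{eq:half} gives $\ip ev\le r/64+\omega\le r/32$.

Every $i\in P_\ell$ has $\ip{y_i}v\ge2^\ell r/16$, and therefore $\ip{\xi_i}v\ge2^\ell r/32$. By~\eqref{eq:level}, $|P_\ell|\ge\gamma n4^{-\ell}/40$. Hence
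\[
|P_\ell\cap H|\ \le\ \frac{1024\,n\lambda}{4^\ell r^2}\ \le\ \frac{1280\,\varepsilon^3}\theta\,|P_\ell|\ \le\ \varepsilon|P_\ell| .
\]
So all peeling steps together remove at most $\varepsilon n$ good indices.

Now consider one increase of the counters in a probing step. We have $|S|\le2k$. For distinct good $i$ and $j$,
\[
R_{ij}=\big(r^2-\norm e^2-\ip{\xi_i}e-\ip{\xi_j}e\big)-\ip{\xi_i}{\xi_j},
\]
and the bracket has modulus at most $3\varepsilon r^2$. So the principal submatrix of $R_S$ on the good indices has norm at most
\[
6\varepsilon kr^2+k\tau_k\le7\varepsilon kr^2\le2\theta\Lambda\le2\theta\norm{R_S}.
\]
Write the eigenvector as $x=x'+x''$, where $x'$ is supported on the good indices and $x''$ on the bad ones. Then
\[
\norm{R_S}\,\norm{x'}^2=|\ip{x'}{R_Sx}|\le2\theta\norm{R_S}\,\norm{x'}^2+\norm{R_S}\,\norm{x'}\,\norm{x''}.
\]
It follows that $\norm{x'}^2\le(1-2\theta)^{-2}\norm{x''}^2\le(1+\gamma/4)\norm{x''}^2$. Thus the sum of the good counters is always at most $1+\gamma/4$ times the sum of the bad counters. No counter exceeds $1$, so probing removes at most $(1+\gamma/4)\beta$ good indices.

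The number of active good indices is therefore always at least
\[
n-\beta-(1+\gamma/4)\beta-\varepsilon n\ \ge\ \gamma n-\gamma n/8-3\varepsilon n\ >\ \gamma n/2 .
\]
By Lemma~\ref{lem:cost} the call terminates. So under~\eqref{eq:hyp} it returns a direction.

\emph{(The outer loop).}
Suppose that $r_t\ge r_*$ and $\norm{g-z_t}\le r_t$. If \textsc{Search} returns nothing, then~\eqref{eq:hyp} fails, and so $\norm{g-z_{t+1}}\le r_{t+1}$. If it returns $v$, then~\eqref{eq:half} gives $\ip{g-z_t}v\ge r_t/64-\omega\ge r_t/128$. Hence
\[
\norm{g-z_{t+1}}^2\le r_t^2-(r_t/128)^2\le(1-\varepsilon)r_t^2=r_{t+1}^2 .
\]
We also have $\norm{g-z_0}\le r_0/2+\omega\le\max(r_0,r_*)$.

If $r_t\ge r_*$ for all $t<T$, we conclude that $\norm{g-z_T}\le r_T=O(\sqrt\lambda)$. Otherwise, let $t$ be the first index with $r_t<r_*$. Then $\norm{g-z_t}\le r_*$, and the remaining moves have total length at most $\sum_{t'\ge t}r_{t'}/128\le r_*/\varepsilon$. In both cases the bound follows.
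\end{proof}

\section{Resilience and Convergence Analysis}\label{sec:conv}

We return to random inputs, with $f\le\delta n$ and $\delta<1/2$. We run Thales with $\gamma=1/2-\delta$. Hidden constants depend only on $\delta$.

\begin{proposition}\label{prop:mse}
If the noise is $\Sigma$-sub-Gaussian, then against every adversary, with $L=\ln(en/k)$,
\[
\E\norm{\Th_k-g}^2=O\Big(\frac{\tr\Sigma}n+\norm\Sigma L+\norm\Sigma_F\sqrt{\frac Lk}\Big).
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:det} to the set $H$ of vectors that were not replaced. The quantities $\lambda$ and $\tau_k$ can only grow if we compute them from all $n$ noise vectors $\xi_i=X_i-g$. It remains to bound their expectations, which no longer involve the adversary. We may assume that $\Sigma\neq0$.

For a unit vector $a\in\R^n$, the vector $\xi(a)=\sum_ia_i\xi_i$ is $\Sigma$-sub-Gaussian. Let $B$ be a matrix with $\norm{B\Sigma B^\top}\le1/2$, and let $u$ be an independent standard Gaussian vector. Then
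\begin{equation}\label{eq:mgf}
\E e^{\norm{B\xi(a)}^2/2}=\E e^{\ip u{B\xi(a)}}\le\det(I-B\Sigma B^\top)^{-1/2}\le e^{\tr B\Sigma B^\top}.
\end{equation}
We use this with the inequality $\E\max_jZ_j\le t^{-1}\ln\sum_j\E e^{tZ_j}$, valid for $t>0$.

First, $n\lambda=\max_a\norm{\xi(a)}^2$. This is at most four times the maximum over a $1/2$-net of the sphere with at most $5^n$ points. Taking $B=(2\norm\Sigma)^{-1/2}I$ gives $\E\lambda=O(\tr\Sigma/n+\norm\Sigma)$.

Second, let $a$ and $a'$ be unit vectors with disjoint supports. Then $\xi(a)$ and $\xi(a')$ are independent. For $0<t\le1/(2\norm\Sigma)$, inequality~\eqref{eq:mgf} gives
\[
\E e^{t\ip{\xi(a)}{\xi(a')}}\le\E e^{t^2\norm{\Sigma^{1/2}\xi(a)}^2/2}\le e^{t^2\norm\Sigma_F^2}.
\]
A matrix on $S\times S$ with zero diagonal equals four times the average, over all $I\subseteq S$, of its restriction to $I\times(S\setminus I)$. The norm of such a restriction is at most twice the maximum of its bilinear form over two $1/4$-nets. Hence $k\tau_k\le8\max\ip{\xi(a)}{\xi(a')}$, where the maximum is over a family of $e^{O(kL)}$ pairs with disjoint supports. Optimizing over $t$ gives $k\,\E\tau_k=O(\norm\Sigma_F\sqrt{kL}+\norm\Sigma kL)$.
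\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\Sigma=\sigma^2I$, the bound of Proposition~\ref{prop:mse} is
\begin{equation}\label{eq:iso}
O\big(\sigma^2(d/n+L+\sqrt{dL/k})\big).
\end{equation}
Together with Lemma~\ref{lem:cost}, this gives (a).

For the upper bound in (b), take $k$ of order $q/(n\log^3n)$ and note that $dn/q\ge1$. For the lower bound, the minimax risk of estimating a Gaussian mean is $\sigma^2d/n$ even without an adversary. Also, $\ip Fg\le0$ implies $\norm{F-g}\ge\norm g$. So Proposition~\ref{prop:lower} gives the second term.

For the upper bound in (c), put $x=d/n$ and $k_0=n\ln(ex)/x\le n$. Suppose that $k_0\ge1$. Then $\ln(ex)=O(\log n)$. Take a power of two $k\in(k_0/2,k_0]$. We have $L\le2\ln(ex)$, so~\eqref{eq:iso} is $O(\sigma^2x)$, and the cost is $O((n^3/d)\log^4n)$. If $k_0<1$, then $x\ge n\ln(en)$, and $k=1$ suffices.

For the lower bound in (c), let $F$ make at most $q$ vector operations and have mean squared error at most $K\sigma^2d/n$. We may assume that $q\le n^2$. On the all-zero input, $F$ must touch more than $f$ inputs. Otherwise the adversary could set those inputs to zero and obtain the output $0$, whatever $g$ is. So $q=\Omega(n)$. Proposition~\ref{prop:lower}, applied with $\max(q,n)$, gives $\max(q,n)=\Omega(n^3/(K^2d))$.
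\end{proof}

Let $\mathcal E$ denote the bound of Proposition~\ref{prop:mse}. It gives the two conditions of $(\alpha,f)$-Byzantine resilience in~\cite{krum}, for identically distributed estimates $X_i\sim G$. If $\norm g^2>\mathcal E$, then
\[
\ip{\E\,\Th_k}g\ge(1-\sin\alpha)\norm g^2>0,\qquad\text{where }\sin\alpha=\sqrt{\mathcal E}/\norm g .
\]
Moreover $\lambda+\tau_k\le3\max_i\norm{X_i-g}^2$. So Proposition~\ref{prop:det} yields $\E\norm{\Th_k}^j=O(n\,\E\norm G^j)$ for $j=2,3,4$.

Since $\mathcal E$ bounds the whole error, and not only the bias, SGD can use a constant step.

\begin{proposition}\label{prop:sgd}
Let $Q\ge0$ have a $K$-Lipschitz gradient. Suppose that in every round, given the past, the estimates are independent and unbiased, with $\Sigma$-sub-Gaussian noise. Let $x_{t+1}=x_t-\Th_k(V_1^t,\dots,V_n^t)/K$. Then for every adversary, even one that corrupts different workers in each round,
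\[
\frac1T\sum_{t<T}\E\norm{\nabla Q(x_t)}^2\le\frac{2KQ(x_0)}T+\mathcal E .
\]
\end{proposition}

\begin{proof}
Write $g_t=\nabla Q(x_t)$, and let $F_t$ be the output in round $t$. By smoothness,
\[
Q(x_{t+1})-Q(x_t)\le-\frac{\ip{g_t}{F_t}}K+\frac{\norm{F_t}^2}{2K}=\frac{\norm{F_t-g_t}^2-\norm{g_t}^2}{2K}.
\]
Take expectations, apply Proposition~\ref{prop:mse} given the past, and sum over $t$.
\end{proof}

\section{Few Byzantine Workers and Heavy Tails}\label{sec:ext}

When $1\le f\le n/4$, the server can first average within $4f$ disjoint groups of size $\lfloor n/(4f)\rfloor$, as in~\cite{chen}. At most a quarter of the group means are corrupted. Before corruption, their noise is $(8f/n)\Sigma$-sub-Gaussian. By Lemma~\ref{lem:cost} and Proposition~\ref{prop:mse}, applying $\Th_1$ to them takes total time $O(d(n+f\log^3(2f)))$ and gives mean squared error
\[
O\Big(\frac{\tr\Sigma}n+\frac fn\norm\Sigma_F\log(2f)\Big).
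\]
For $f\le n/\log^3n$ the time is $O(nd)$, the same order as averaging.

Without any assumption on the tails, we obtain a weaker bound. For covariance $\sigma^2I$ it still has the order of fault-free averaging once $d\ge n^3$.

\begin{proposition}
Let $f\le\delta n$ with $\delta<1/2$, and let $\gamma=1/2-\delta$. If the $X_i$ are independent with mean $g$ and covariance $\Sigma$, then
$\E\norm{\Th_1-g}^2=O(\tr\Sigma/n+\sqrt n\,\norm\Sigma_F)$.
\end{proposition}

\begin{proof}
With $\xi_i=X_i-g$, put $\Psi=\sum_i\norm{\xi_i}^2$ and $\Phi^2=\sum_{i\ne j}\ip{\xi_i}{\xi_j}^2$. Then $\E\Psi=n\tr\Sigma$ and $\E\Phi\le n\norm\Sigma_F$. At most $\gamma n/4$ indices have $\norm{\xi_i}^2>4\Psi/(\gamma n)$. At most $\gamma n/4$ indices have $\sum_{j\ne i}\ip{\xi_i}{\xi_j}^2>4\Phi^2/(\gamma n)$.

Let $H$ consist of the indices that are of neither kind and were not replaced. Then $|H|\ge(1+\gamma)n/2$ and $\tau_1\le2\Phi/\sqrt{\gamma n}$. Splitting the Gram matrix of $(\xi_i)_{i\in H}$ into its diagonal and the rest gives $n\lambda\le4\Psi/(\gamma n)+\Phi$. Apply Proposition~\ref{prop:det}.
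\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The analysis of Krum and its variants has been sharpened considerably since~\cite{krum}, notably in~\cite{mixing,multikrum}. Those guarantees are multiples of the total variance $\sigma^2d$. The room that this leaves to an adversary was pointed out in~\cite{hidden}. Random projections reduce the cost of distance-based rules~\cite{zuo}. The near-linear-time algorithms of~\cite{cdg,dhl} have a better error bound than $\Th_1$ when $d\ll n^2$, and they remain preferable if the server can toss coins after the vectors arrive. Choudhary, Kolluri and Saxena~\cite{hidra} argue that eigenvector computation is the bottleneck of spectral aggregation, and they attack implementations that cut the coordinates into chunks. Fast matrix multiplication lowers the cost of a Gram matrix to $n^{1+o(1)}d$ as $\log d/\log n\to\infty$~\cite{lr}. Theorem~\ref{thm:main}(a) has a polylogarithmic overhead for every $d$. When the Byzantine workers keep their identities, their history can also be used against them~\cite{khj}. Thales uses no history.

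Several ingredients have precedents. Discarding conflicting pairs goes back to the majority algorithm of Boyer and Moore~\cite{bm}, and the counters follow the vertex cover algorithm of Bar-Yehuda and Even~\cite{be}. Removing outliers along a direction is the filtering step of~\cite{dkk}. What the peeling step adds is a cost nearly proportional to the number of vectors removed. Acharya et al.~\cite{graphs} use the mass that a top eigenvector puts on corrupted rows, and Canonne et al.~\cite{testing} filter on Gram matrices for robust mean testing. The queries of Section~\ref{sec:lower} include the vector-matrix-vector queries of~\cite{rwz}. The use of concentration to turn a rare failure into a poisoning attack appears in~\cite{curse}.

Our results have four limits. First, the lower bound concerns inner-product functions. It says nothing about algorithms that read individual coordinates. Second, its adversary is computationally unbounded and chooses whom to corrupt after seeing the vectors. We do not know whether the bound holds for a set of Byzantine workers fixed in advance. Third, we have a matching lower bound only for isotropic Gaussian noise, $d\ge Cn$ and a constant ratio $f/n$. Fourth, the constants in Section~\ref{sec:thales} were chosen to keep the proofs short. They are very large, and we make no claim about performance in practice.

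\end{document}
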